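\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathcal E}
\newcommand{\V}{\mathcal V}
\newcommand{\K}{\mathcal K}
\newcommand{\N}{\mathcal N}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}

\title{Singular Scar Breaking and Dense Schr\"odinger Control\\
on Simple Metric Graphs under a Block Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider internal exact controllability of the free Schr\"odinger equation
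on compact metric graphs. For rationally independent lengths it is known to be
equivalent to the Graph Geometric Control Condition (GGCC), which requires a
control on every cycle. For simple graphs without vertices of degree two, we
show that one control in each block suffices on a dense set of metrics. In
particular, given a simple $2$-connected graph of minimum degree at least three
and any one of its edges, there is a dense set of metrics, with lengths in
$\Z[\sqrt2]$, for which an arbitrarily short interval of that edge controls the
whole graph in every positive time.

The block condition is sharp for lengths in $\Q+\alpha\Q$ when the graph has,
in addition, at most one exterior vertex. If GGCC fails, a controllable metric
with such lengths exists exactly when $\alpha$ is badly approximable and the
control set meets every block other than a bridge, and these metrics are then
dense. We construct the metrics so that their phase-orbit closure contains only
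finitely many phases carrying an unobserved scar. Each is a singular torsion
point of the secular set, at which the scar is destroyed at first order. We also
prove that, on every finite compact metric graph with Kirchhoff, Dirichlet or
Neumann conditions, exact controllability in some time implies exact
controllability in every time.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A control region on a metric graph satisfies the Graph Geometric Control
Condition (GGCC) of Ammari, Duca, Joly and Le Balc'h~\cite{ADJL} when it meets
every cycle and every path between two exterior vertices. GGCC implies exact
controllability of the Schr\"odinger equation, and Nguyen~\cite{Nguyen} proved
the converse for rationally independent lengths. Some exceptional metrics are
controllable without GGCC. The examples in~\cite{ADJL} are stars with four edges
and a reflection symmetry, and the classification of the exceptions is left open
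in~\cite{Nguyen}. We ask whether they are accidents of small symmetric graphs,
or whether a general network can be made controllable by adjusting its lengths.

There is a strong reason to expect the first answer. For every length vector
$\ell$, the phases $k\ell$ return arbitrarily close to $0$ modulo $2\pi$, and at
the phase $0$ every cycle carries a perfect scar. On a graph without exterior
vertices, the wave equation is accordingly never controllable without
GGCC~\cite[Theorem~1.4]{ADJL}. For the Schr\"odinger equation, a single regular
scar phase of an uncontrolled cycle in the orbit closure of $\ell$ destroys
controllability~\cite{Nguyen}. Scar phases thus cannot be avoided, and all those
that are met must be singular.

Our first result shows that the second answer is nevertheless correct for a
large class of graphs. Take the complete graph on a hundred vertices, with any
lengths, and choose an edge. After an arbitrarily small change of the lengths,
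any interval of that edge controls the graph exactly, in arbitrarily short time.
GGCC would require controls on at least $4851$ edges. The same conclusion holds
for every simple $2$-connected graph of minimum degree at least three.

Our second result identifies the condition that replaces GGCC when the lengths
span a rational vector space of dimension two. On simple graphs with no vertex
of degree two and at most one exterior vertex, the control must meet every block
containing a cycle, instead of every cycle. Our third result is that, for every
metric, exact controllability does not depend on the control time.

\subsection{Main results}
\label{subsec:main}

Let $\G=(\V,\E)$ be a finite connected graph. Vertices of degree one are
\emph{exterior} and carry a fixed Dirichlet or Neumann condition. The others are
\emph{interior} and carry the Kirchhoff condition. Vertices of degree two have
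no effect on the Laplacian, and \emph{we assume that $\G$ has none}. For a
metric $\ell\in(0,\infty)^\E$ and a nonempty open subset $\omega$ of the edge
interiors, we consider
\begin{equation}
\label{eq:control}
i\partial_t\psi=-\Delta_{\G,\ell}\psi+\mathbf 1_\omega h,
\qquad \psi(0)\in L^2(\G),\qquad h\in L^2((0,T)\times\omega).
\end{equation}
The edges that meet $\omega$ are called \emph{controlled} and form a set
$\E_\omega$. When the metric varies, $\E_\omega$ is fixed and $\omega$ may be
any open set meeting exactly these edges.

Two edges belong to the same \emph{block} if they are equal or lie on a common
simple cycle. A \emph{bridge} is an edge lying on no cycle; it forms a block by
itself. A $2$-connected graph has only one block.

\begin{definition}[Block control condition]
\label{def:BCC}
The pair $(\G,\omega)$ satisfies the \emph{block control condition} (BCC) if
every simple cycle, and every simple path between two exterior vertices,
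contains an edge whose block meets $\omega$.
\end{definition}

Thus BCC is GGCC for the union of the blocks that meet $\omega$. If $\G$ has at
most one exterior vertex, it says that $\omega$ meets every block other than a
bridge. Recall that $\alpha\in\R$ is \emph{badly approximable} if
$\inf_{q\ge1}q\operatorname{dist}(q\alpha,\Z)>0$. Real quadratic irrationals
have this property.

\begin{theorem}[Dense controllability under BCC]
\label{thm:dense}
Assume that $(\G,\omega)$ satisfies BCC and that no two uncontrolled edges are
parallel. Let $\alpha$ be irrational. Then every nonempty open subset of
$(0,\infty)^\E$ contains a metric $\ell\in(\Z+\alpha\Z)^\E$ with the following
properties.
\begin{enumerate}[label=(\roman*)]
\item There is $c>0$ such that $\|u\|_{L^2(\omega)}\ge c\|u\|_{L^2(\G)}$ for
every eigenfunction $u$ of $-\Delta_{\G,\ell}$.
\item If $\alpha$ is badly approximable, then \eqref{eq:control} is exactly
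controllable in every time $T>0$.
\end{enumerate}
The metric depends on $\omega$ only through $\E_\omega$.
\end{theorem}

If GGCC fails under these hypotheses, the controllable metrics therefore form a
dense set, although by~\cite{Nguyen} this set is Lebesgue-null. The next theorem
shows that the block condition and the arithmetic condition are both needed.

\begin{theorem}[Characterization for two length generators]
\label{thm:iff}
Assume that $\G$ has at most one exterior vertex, that no two uncontrolled edges
are parallel, and that GGCC fails. For $\alpha\in\R$, the following are
equivalent:
\begin{enumerate}[label=(\roman*)]
\item for some metric with lengths in $\Q+\alpha\Q$, equation
\eqref{eq:control} is exactly controllable in some time;
\item the metrics with lengths in $\Z+\alpha\Z$ for which \eqref{eq:control} is
exactly controllable in every time are dense in $(0,\infty)^\E$;
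\item $\omega$ meets every block other than a bridge, and $\alpha$ is badly
approximable.
\end{enumerate}
\end{theorem}

The last result has no further hypothesis on the graph or on the lengths.

\begin{theorem}[Absence of a minimal time]
\label{thm:time}
For every $\G$, $\ell$ and $\omega$, if \eqref{eq:control} is exactly
controllable in some time, then it is exactly controllable in every time $T>0$.
\end{theorem}

The proof of Theorem~\ref{thm:dense} has three steps. In
Section~\ref{sec:codim} we show that the phases carrying an unobserved state
form a set of codimension at least three. A suitable two-dimensional subtorus
then meets this set only at torsion points. In Section~\ref{sec:breaking} we
show that a cycle with vanishing phases passes observation from one of its edges
to all the others, at first order in almost every direction. In
Section~\ref{sec:construction} we choose the lengths one at a time, each
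divisible enough for its phase to vanish at the torsion points produced by the
earlier choices. This places enough such cycles at every torsion point that the
subtorus cannot avoid.

\subsection{Related Work}
\label{subsec:related}

\paragraph{Graph control without GGCC}
D\'ager and Zuazua~\cite{DZ} developed the control theory of networks with few
controls, in which Diophantine conditions on the lengths give controllability in
spaces with a loss of derivatives. Here we are concerned with control in $L^2$
without loss. Ammari et al.~\cite[Theorem~1.11]{ADJL} showed that a Dirichlet
star with two pairs of equal edges, controlled on one edge of each pair, is
exactly controllable in some time if and only if the ratio of the two lengths is
badly approximable. This is the closest earlier result, and the role of badly
approximable numbers is due to it. Its proof uses the symmetry to reduce the
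problem to intervals. Small-time controllability of that star is left open
in~\cite[Section~7.2]{ADJL}; Theorem~\ref{thm:time} settles it.

\paragraph{Scars and the orbit closure}
The description of the spectrum by a linear flow on a torus goes back to Barra
and Gaspard~\cite{BG}. Colin de Verdi\`ere~\cite{CdV} used it to construct scars
on cycles and exterior paths for generic metrics. Nguyen~\cite{Nguyen} extended
the construction to every metric whose orbit closure contains a regular scar
phase, and pointed out that singular phases remained to be analyzed. That
observation is our starting point. We also use two facts recorded
in~\cite{CdV}: edge intensities govern the first variation of the spectrum, and
setting a phase to zero contracts an edge.

\paragraph{Dimension of vanishing loci}
Berkolaiko and Liu~\cite{BL} and Alon~\cite{Alon} proved that generic
eigenfunctions do not vanish at vertices, apart from those supported on loops.
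Part~(i) of our Proposition~\ref{prop:codim} is a version of this fact, and our
coordinates are those of Alon's trace space. Colin de Verdi\`ere and
Truc~\cite{CT} studied the phases at which an eigenfunction vanishes on several
vertices, and gave upper bounds for their codimension and exact values in
examples. We need a lower bound for two vertices, which we prove directly.

\paragraph{Positioning of the present work}
The analytic tools are standard: the resolvent test of Burq and
Zworski~\cite{BZ} and Miller~\cite{Miller}, and the Ingham-type theorem of
Baiocchi, Komornik and Loreti~\cite{BKL}. Our ordering of the edges is a variant
of Whitney's ear decomposition~\cite{Whitney}. The factorization in
Section~\ref{sec:breaking} is modelled on the classical proof that the
spanning-tree polynomial of a $2$-connected graph is irreducible. What is new is
the construction, on graphs without symmetry, of orbit closures on which every
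unobserved scar is broken, together with the block condition that results from
it.

\section{Metric-graph, secular, and semialgebraic preliminaries}
\label{sec:prelim}

Orient each edge $e$ from $o(e)$ to $t(e)$, let $\T=\R/2\pi\Z$, and put
\[
J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},
\qquad
R(s)=e^{sJ}=\begin{pmatrix}\cos s&\sin s\\-\sin s&\cos s\end{pmatrix}.
\]
If $-u''=k^2u$ on $e$ and $z_e=(u,u'/k)(0)$, then $(u,u'/k)(s)=R(ks)z_e$. Let
$\mathcal L\subset(\R^2)^\E\times(\R^2)^\E$ be the space of pairs $(a,b)$ of
data $(u,u'/k)$, taken at the initial and terminal ends of the edges, that
satisfy the vertex conditions. It does not depend on $k$ or $\ell$. Grouping
terms by vertices gives
\begin{equation}
\label{eq:green}
\sum_e\langle Ja_e,a'_e\rangle=\sum_e\langle Jb_e,b'_e\rangle
\qquad\text{for }(a,b),(a',b')\in\mathcal L.
\end{equation}
Let $\Pi$ be the orthogonal projection onto $\mathcal L^\perp$. For
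$\theta\in\T^\E$ and $z\in(\R^2)^\E$, set
\[
M(\theta)z=\Pi\bigl(z,(R(\theta_e)z_e)_e\bigr),
\qquad
|z|_\omega^2=\sum_{e\in\E_\omega}|z_e|^2,
\]
and define
\[
\K_\theta=\ker M(\theta),\qquad
\N_\theta=\{z\in\K_\theta:|z|_\omega=0\},\qquad
\B=\{\theta\in\T^\E:\N_\theta\neq0\}.
\]
We call the elements of $\K_\theta$ \emph{states}, and those of $\N_\theta$
\emph{unobserved states}. For $k>0$, the states at $\theta=k\ell$ correspond to
the real eigenfunctions with eigenvalue $k^2$. A state has a value at each
vertex, and its \emph{support} is the set of edges with $z_e\ne0$. We use the
same words for auxiliary graphs, which may have vertices of degree two. All
matrices are real, so estimates for real data extend to complex data.

\begin{lemma}[Supports of states]
\label{lem:support}
Let $S$ be a connected component of the support of a state on $\G$, and let
$\partial S$ be the set of vertices of $S$ incident to an edge outside $S$. The
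state restricts to a state on $S$ that vanishes on $\partial S$. Vertices of
degree one in $S$ are exterior vertices of $\G$, and vertices of degree two in
$S$ belong to $\partial S$.
\end{lemma}

\begin{proof}
The state is zero on every edge outside $S$ that meets $S$. This gives the first
assertion. At an interior vertex of $\G$ with degree one in $S$, both the value
and the derivative along the edge of $S$ would vanish, which is impossible. The
last assertion holds because $\G$ has no vertex of degree two.
\end{proof}

For $\xi\in\R^\E$ define the symmetric bilinear form
\[
Q_\xi(z,z')=\sum_e\xi_e\langle z_e,z'_e\rangle.
\]

\begin{lemma}[First variation]
\label{lem:variation}
For $\theta\in\T^\E$, $z'\in\K_\theta$, $\xi\in\R^\E$ and $z\in(\R^2)^\E$,
\[
|Q_\xi(z,z')|\le C|z'|\bigl(|M(\theta+\xi)z|+|\xi|^2|z|\bigr).
\]
\end{lemma}

\begin{proof}
The pair $(z,R(\theta+\xi)z)$ is at distance $|M(\theta+\xi)z|$ from
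$\mathcal L$, and $(z',R(\theta)z')\in\mathcal L$. By \eqref{eq:green},
\[
\Bigl|\sum_e\langle J(I-R(\xi_e))z_e,z'_e\rangle\Bigr|
\le C|z'|\,|M(\theta+\xi)z|.
\]
It remains to use $J(I-R(s))=sI+O(s^2)$.
\end{proof}

A subset of a torus is \emph{semialgebraic} if it is so in the coordinates
$(\cos\theta_e,\sin\theta_e)$. We use the following standard facts~\cite{BCR}.
The image of a semialgebraic set under a semialgebraic map is semialgebraic and
has no larger dimension. A semialgebraic set has the same dimension as its
Zariski closure. It is a finite disjoint union of connected semialgebraic
analytic submanifolds, which we call \emph{cells}. A semialgebraic family of
nonempty sets has a selection that is analytic on each cell of a suitable
partition. A set of negative dimension is understood to be empty.

\section{A secular test for controllability}
\label{sec:test}

The following statement holds for all metrics and contains
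Theorem~\ref{thm:time}.

\begin{proposition}[Secular test]
\label{prop:test}
The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item \eqref{eq:control} is exactly controllable in some time;
\item \eqref{eq:control} is exactly controllable in every time $T>0$;
\item no eigenfunction vanishes on $\omega$, and there is $C$ such that
\begin{equation}
\label{eq:test}
|z|\le C\bigl(k|M(k\ell)z|+|z|_\omega\bigr)
\qquad\text{for all }k\ge1,\ z\in(\R^2)^\E.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\Delta=\Delta_{\G,\ell}$. By duality, controllability in time $T$ is
equivalent to
\begin{equation}
\label{eq:obs}
\|u\|^2\le C_T\int_0^T\|e^{it\Delta}u\|_{L^2(\omega)}^2\,dt,
\qquad u\in L^2(\G).
\end{equation}
By~\cite[Theorem~5.1]{Miller}, \eqref{eq:obs} holds for some $T$ if and only if
\begin{equation}
\label{eq:hautus}
\|u\|\le C\bigl(\|(\Delta+\lambda)u\|+\|u\|_{L^2(\omega)}\bigr)
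\qquad\text{for all }\lambda\in\R,\ u\in D(\Delta).
\end{equation}
This estimate excludes eigenfunctions vanishing on $\omega$. Conversely, if
there are none, it holds for $\lambda\le1$, because $-\Delta$ is nonnegative and
has compact resolvent. To prove that (i) and (iii) are equivalent, it therefore
suffices to compare \eqref{eq:test} with \eqref{eq:hautus} for
$\lambda=k^2\ge1$.

Let $u_z$ be the edgewise solution of $-u''=k^2u$ with initial data $z$. For a
fixed interval $I\subset e$ and a fixed $k_0>0$,
\begin{equation}
\label{eq:norms}
\|u_z\|_{L^2(I)}\asymp|z_e|\qquad\text{uniformly for }k\ge k_0.
\end{equation}
Let $u\in D(\Delta)$ have initial data $z$, and put $f=(\Delta+k^2)u$.
Duhamel's formula gives $(u,u'/k)(s)=R(ks)z_e+O(\|f\|/k)$ on each edge. Hence
$\|u-u_z\|+|M(k\ell)z|\le C\|f\|/k$, and \eqref{eq:test} implies
\eqref{eq:hautus}.

Conversely, let $z$ be given. At each end of each edge, take the solution of
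$-v''=k^2v$ whose data at that end are the corresponding component of
$M(k\ell)z$. Multiply it by a fixed smooth cutoff equal to one near that end and
to zero near the other. Subtracting all these functions from $u_z$ gives
$u\in D(\Delta)$ with
\[
\|u-u_z\|\le C|M(k\ell)z|,\qquad \|(\Delta+k^2)u\|\le Ck|M(k\ell)z|.
\]
So \eqref{eq:hautus} implies \eqref{eq:test}.

It remains to deduce (ii) from (i). We use the following consequence
of~\cite{BKL}; see also~\cite[Chapter~9]{KL}. If a strictly increasing real
sequence satisfies $\lambda_{j+m}-\lambda_j\ge m\gamma$ for all $j$, with some
$m\ge1$ and $\gamma>0$, then the norms of $L^2(0,T)$ for different
$T>2\pi/\gamma$ are equivalent on finite sums $\sum c_je^{-i\lambda_jt}$.
Indeed, each is equivalent to the $\ell^2$ norm of the coefficients of the sum
in one and the same family of divided differences.

Let $\lambda_j$ be the distinct eigenvalues of $-\Delta$. The number of
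eigenvalues in $[0,k^2]$, with multiplicity, is $Lk/\pi+O(1)$, where $L$ is the
total length~\cite{BK}. Hence, for large $m$,
\[
\lambda_{j+m}-\lambda_j\ge
\bigl(\sqrt{\lambda_{j+m}}-\sqrt{\lambda_j}\bigr)^2\ge(\pi m/L-C)^2,
\]
and $\gamma$ can be taken arbitrarily large. For a finite sum $u$ of
eigenfunctions, apply the equivalence of norms to $t\mapsto(e^{it\Delta}u)(s)$
and integrate over $s\in\omega$. By density, \eqref{eq:obs} for one time implies
\eqref{eq:obs} for every time.
\end{proof}

\section{Codimension of scar phases}
\label{sec:codim}

\subsection{States vanishing at one or two vertices}

\begin{proposition}[Cost of vanishing]
\label{prop:codim}
Let $S$ be a finite connected graph with $m\ge1$ edges, with Kirchhoff
conditions at interior vertices and Dirichlet or Neumann conditions at exterior
vertices. Let $P$ be a nonempty set of interior vertices containing all vertices
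of degree two. Let $Y\subset\T^m$ be the set of phases at which some state has
full support and vanishes on $P$.
\begin{enumerate}[label=(\roman*)]
\item If $S$ has no loop, then $\operatorname{codim}Y\ge2$.
\item If $|P|\ge2$ and some edge of $S$ is parallel to no other edge, then
$\operatorname{codim}Y\ge3$.
\end{enumerate}
\end{proposition}

\begin{proof}
Describe a state by its values $p_v$ at the vertices and its outgoing
derivatives $d_h$ along the half-edges. We have $p_v=0$ at Dirichlet vertices
and $\sum_{h\sim v}d_h=0$ at all other vertices. For an edge $e$ with initial
half-edge $h$ and terminal half-edge $h'$,
\begin{equation}
\label{eq:rotate}
R(\theta_e)(p_{o(e)},d_h)=(p_{t(e)},-d_{h'}),
\end{equation}
and therefore
\[
q_e:=p_{o(e)}^2+d_h^2-p_{t(e)}^2-d_{h'}^2=0.
\]
Conversely, if $q_e=0$ and the two vectors in \eqref{eq:rotate} are nonzero,
they determine $\theta_e$. Thus $Y$ is the image of a semialgebraic cone of data
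$(p,d)$ under a scale-invariant semialgebraic map $\Theta$.

Partition this cone according to the set $P'\supset P$ of non-Dirichlet vertices
with $p_v=0$ and the set $H_0$ of half-edges with $d_h=0$. Then partition each
part into conical cells. Fix a cell $W$ and put $r=|P'|$. Since the support is
full, a half-edge in $H_0$ is attached to a vertex with $p_v\neq0$. In
particular, $P'$ consists of interior vertices. It suffices to prove that
$\operatorname{codim}\Theta(W)\ge r$, that equality with $r=1$ forces $S$ to be
a loop, and that equality with $r=2$ forces every edge to be parallel to
another.

\emph{Step 1: the dimension bound.}
At each vertex $v$, let $\delta_v$ be the minimum of $\deg v-1$ and the number
of half-edges of $H_0$ at $v$. Put $\delta=\sum_v\delta_v$. The vertex
conditions and the vanishing conditions on $P'$ and $H_0$ define a linear space
$\mathcal W\supset W$ of dimension $2m-r-\delta$.

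At a point of $W$, call $c\in\R^m$ a \emph{multiplier} if the differential of
$\sum_ec_eq_e$ vanishes on $\mathcal W$. Let $\mu$ be the dimension of the space
of multipliers. The common kernel in $\mathcal W$ of the differentials of the
$q_e$ contains the tangent space of $W$ and has dimension
\begin{equation}
\label{eq:tangent}
m-r-\delta+\mu.
\end{equation}
Put $c_h=c_e$ on the initial half-edge of $e$ and $c_h=-c_e$ on the terminal
one. Varying the data at one vertex at a time shows that a multiplier satisfies:
\begin{enumerate}[label=(\alph*)]
\item $\sum_{h\sim v}c_h=0$ whenever $p_v\ne0$;
\item $c_hd_h$ takes the same value on all half-edges $h\notin H_0$ at a given
vertex;
\item $c_h=0$ at a Dirichlet vertex.
\end{enumerate}
Split each vertex $v$ into $\delta_v+1$ copies, so that each half-edge in $H_0$
is alone at its copy and the remaining half-edges stay together. The resulting
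graph has at most $\delta+1$ components. By (b), a multiplier that vanishes on
one edge of a component vanishes on the whole component. Hence
$\mu\le\delta+1$. By \eqref{eq:tangent} and scale invariance,
\[
\dim\Theta(W)\le\dim W-1\le m-r.
\]

\emph{Step 2: equality forces the derivatives to cancel in pairs.}
Assume from now on that $\dim\Theta(W)=m-r$. At every point of $W$ we then have
$\mu=\delta+1$, and the tangent space of $W$ equals the common kernel above. The
split graph has exactly $\delta+1$ components. Since $\delta$ identifications
make it connected, different copies of a vertex lie in different components.
Moreover, each component carries a multiplier that is nonzero on all its edges
and zero elsewhere. If $h\in H_0$, condition (a) for the multiplier carried by
the component of $h$ gives $c_h=0$, a contradiction. Thus $H_0$ is empty, and
there is a multiplier with no zero entry. In particular there is no Neumann
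vertex and, by (c), no Dirichlet vertex.

Let $v\notin P'$. By (a) and (b), $\sum_{h\sim v}d_h^{-1}=0$ throughout $W$.
Consider the vector field
\[
\dot p_v=1,\qquad \dot d_h=-p_v/d_h\quad(h\sim v),
\]
with all other components zero. On $W$ it takes values in $\mathcal W$ and
annihilates every $q_e$, so it is tangent to $W$. Differentiating
$\sum_{h\sim v}d_h^{-j}=0$ along it gives
$jp_v\sum_{h\sim v}d_h^{-j-2}=0$. All odd power sums of the real numbers
$d_h^{-1}$ therefore vanish. Hence the half-edges at $v$ can be arranged in
pairs $\{h,h'\}$ with $d_h=-d_{h'}$. There are finitely many pairings and $W$ is
a connected analytic manifold, so one pairing works on all of $W$.

\emph{Step 3: decomposition into trails.}
Following the pairings divides the edges of $S$ into trails, each of which has
both ends in $P'$ or is closed and avoids $P'$. Along a trail the state is a
single nonzero sinusoid, so the sum of the phases of its edges lies in $\pi\Z$.
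These conditions involve disjoint sets of edges, and so there are at most $r$
trails. On the other hand, the number of trails with ends in $P'$ is
$\frac12\sum_{v\in P'}\deg v\ge r$. There are thus exactly $r$ trails, all with
ends in $P'$, and every vertex of $P'$ has degree two.

It follows that $\Theta(W)$ has nonempty interior in the submanifold defined by
these $r$ conditions. To each passage of a trail through a vertex $v\notin P'$,
attach the sum $s$ of the phases preceding it on the trail. These sums are local
coordinates on that submanifold. Also $p_v=A\sin s\ne0$, where $A$ is the
amplitude of the trail.

A vertex outside $P'$ has even degree different from two, so it is passed at
least twice. It cannot be passed twice by the same trail, since this would give
a relation $\sin s=\sin s'$ between two coordinates. If $r=1$, there is
therefore no vertex outside $P'$, and $S$ is a loop. If $r=2$, each vertex
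$v\notin P'$ is passed once by each trail, and the ratio
$\sin s_v/\sin s'_v=A'/A$ does not depend on $v$. Independence of the
coordinates allows at most one such vertex. So $S$ is either a pair of parallel
edges, or one vertex joined by a pair of parallel edges to each of the two
vertices of $P'$.
\end{proof}

\subsection{An ordering of the edges}

In Sections~\ref{sec:codim}--\ref{sec:construction} we assume from now on that
BCC holds and that no two uncontrolled edges are parallel. A loop is a block, so
BCC also excludes uncontrolled loops. Put $n=|\E|$.

\begin{lemma}[Unobserved phases]
\label{lem:B}
The set $\B$ has codimension at least three in $\T^\E$.
\end{lemma}

\begin{proof}
Let $S$ be a component of the support of a nonzero unobserved state. By
Lemma~\ref{lem:support}, it contains a cycle or a path between two exterior
vertices. By BCC, some edge of $S$ lies on a simple cycle together with a
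controlled edge. Follow this cycle in both directions until it leaves $S$. This
gives two distinct vertices of $\partial S$. Apply
Proposition~\ref{prop:codim}(ii) with $P=\partial S$, and take the union over
the finitely many possible $S$.
\end{proof}

We need a similar bound after some of the phases have been set to zero. This
depends on the order in which it is done.

\begin{proposition}[Admissible ordering]
\label{prop:order}
There are an enumeration $e_1,\dots,e_n$ of $\E$ and sets of edges
$\E_\omega=U_1\subset\dots\subset U_n$ with the following properties, where we
write $\theta_i=\theta_{e_i}$.
\begin{enumerate}[label=(\roman*)]
\item $U_j$ is obtained from $\E_\omega$ by adding simple cycles one after
another. Each is contained in $\{e_1,\dots,e_{j-1}\}$ and shares an edge with
the set built before it.
\item Let $\A_j\subset\T^{n-j}$ be the set of $(\theta_{j+1},\dots,\theta_n)$
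such that, for some $\theta_j$, there is a nonzero state at
$(0,\dots,0,\theta_j,\dots,\theta_n)$ vanishing on $U_j$. Then $\A_j$ has
codimension at least two. In particular, $\A_n=\varnothing$.
\end{enumerate}
\end{proposition}

\begin{proof}
List the controlled edges first and put $U=\E_\omega$. Suppose some edge outside
$U$ is not a bridge. By BCC, there is a simple cycle with edges both in $U$ and
outside $U$. Choose such a cycle $\Gamma$ with the fewest edges outside $U$. The
set $\Gamma\setminus U$ is a union of vertex-disjoint simple paths, which we
call \emph{arcs}. List its edges one arc after another, and then replace $U$ by
$U\cup\Gamma$. Repeat this step until only bridges remain outside $U$, and list
them last. Let $U_j$ be the value of $U$ when $e_j$ is listed. Then (i) holds.

At each step the arcs have the following property:
\begin{equation}
\label{eq:nochord}
\text{an edge outside $U$ with both endpoints on one arc belongs to that arc.}
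\end{equation}
Indeed, any other such edge is uncontrolled, so it is neither a loop nor
parallel to an edge of the arc. It could then replace at least two edges of the
arc, contrary to the choice of $\Gamma$.

We prove (ii). If $e_j$ is controlled, then $\B=\T^j\times\A_j$, and
Lemma~\ref{lem:B} applies. If $e_j$ is an uncontrolled bridge, then $U_j$
contains every block that meets $\omega$. By BCC and Lemma~\ref{lem:support},
$\A_j$ is then empty.

Now let $e_j$ belong to an arc of $\Gamma$, and let $F$ be the set of edges of
$\Gamma\setminus U_j$ listed before $e_j$. Take a state as in (ii) and a
component $S$ of its support. Contract the edges of $S\cap F$, obtaining a graph
$S'$, and let $P$ be the image of $\partial S$. The contracted edges have phase
zero, so the state has the same data at their two ends. It therefore induces a
state on $S'$ that has full support and vanishes on $P$.

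We check the hypotheses of Proposition~\ref{prop:codim}. The graph $S'$ has an
edge, since a subgraph of $F$ would have a leaf at an interior vertex. Its edges
have indices at least $j$. It has no loop, by \eqref{eq:nochord}. The set $P$ is
nonempty, since $S\ne\G$. Contracting an edge whose endpoints have degrees
$g,g'\ge2$ gives a vertex of degree $g+g'-2$, which is at least two and equals
two only if $g=g'=2$. By Lemma~\ref{lem:support}, $P$ therefore consists of
interior vertices and contains all vertices of degree two.

If $e_j\notin S$, Proposition~\ref{prop:codim}(i) confines
$(\theta_{j+1},\dots,\theta_n)$ to a set of codimension at least two.

If $e_j\in S$, follow $\Gamma$ from $e_j$ in both directions until it leaves
$S$. This happens no later than at the ends of the arc. We obtain two vertices
of $\partial S$ on opposite sides of $e_j$ in the arc, and they remain distinct
in $S'$ because $e_j\notin F$. By \eqref{eq:nochord}, no edge of $S'$ is
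parallel to $e_j$. Proposition~\ref{prop:codim}(ii) confines
$(\theta_j,\dots,\theta_n)$ to a set of codimension at least three, and
forgetting $\theta_j$ leaves codimension at least two. There are finitely many
possible $S$, so (ii) follows.
\end{proof}

\section{First-order scar breaking at singular phases}
\label{sec:breaking}

By Lemma~\ref{lem:variation}, a state $z\in\K_\theta$ can persist to first order
in the direction $\xi$ only if $Q_\xi(z,\K_\theta)=0$. At a regular phase, where
$\dim\K_\theta=1$, this is a single equation for $\xi$, and it has a nonzero
solution in every plane. We now find phases at which, for unobserved states, it
amounts to at least two equations. For later use, we allow only the first $j-1$
components of $\xi$ to vary freely.

\begin{proposition}[Scar breaking]
\label{prop:breaking}
Let $2\le j\le n$, and let $w_j,\dots,w_n\in\R^2$ all have positive scalar
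product with some common vector. For $\zeta=(\eta,y)\in\R^{j-1}\times\R^2$ put
\[
\xi(\zeta)=(\eta_1,\dots,\eta_{j-1},w_j\cdot y,\dots,w_n\cdot y).
\]
Assume that $\theta_1=\dots=\theta_{j-1}=0$ and that no nonzero state at
$\theta$ vanishes on $U_j$. Then the semialgebraic cone
\[
\Sigma=\{\zeta:Q_{\xi(\zeta)}(z,\K_\theta)=0
\text{ for some }z\in\N_\theta\setminus\{0\}\}
\]
has codimension at least two.
\end{proposition}

\begin{proof}
For some $\zeta$, all components of $\xi(\zeta)$ are positive, and
$Q_{\xi(\zeta)}$ is positive definite. The determinant of $Q_{\xi(\zeta)}$ on
$\K_\theta$ is thus a nonzero polynomial vanishing on $\Sigma$, and $\Sigma$ has
empty interior.

Suppose that $\Sigma$ has codimension one. Choose a cell $Y\subset\Sigma$ of
codimension one and an analytic map $z:Y\to\N_\theta\setminus\{0\}$ with
$Q_{\xi(\zeta)}(z(\zeta),\K_\theta)=0$. The real polynomials vanishing on $Y$
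form a prime ideal of height one. Let $D_Y$ be a generator, and write
$\partial_i=\partial/\partial\eta_i$. We claim that, for $i<j$,
\begin{equation}
\label{eq:independent}
z_{e_i}\equiv0\text{ on }Y
\quad\Longleftrightarrow\quad
D_Y\text{ does not involve }\eta_i.
\end{equation}
If $z_{e_i}\equiv0$, then $\Sigma$ contains every line through a point of $Y$ in
the direction $\partial_i$. As $\Sigma$ has empty interior, $\partial_i$ is
everywhere tangent to $Y$. So $\partial_iD_Y$ vanishes on $Y$, is divisible by
$D_Y$, and must be zero. Conversely, suppose $\partial_iD_Y=0$. The differential
of $D_Y$ is nonzero on a dense subset of $Y$, so $\partial_i$ is tangent to $Y$.
Differentiating $Q_\xi(z,z)=0$ along it, and using
$\partial_iz\in\K_\theta$, gives $|z_{e_i}|^2=0$. This proves
\eqref{eq:independent}.

Let $\Gamma\subset\{e_1,\dots,e_{j-1}\}$ be a simple cycle containing an edge
$e_a$ with $z_{e_a}\equiv0$. We show that $z\equiv0$ on $\Gamma$. The phases on
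$\Gamma$ are zero, so every state takes a single value at the vertices of
$\Gamma$. Let $\K'\subset\K_\theta$ be the subspace on which this value is zero.
It contains every $z(\zeta)$. It also contains the state $g$ that equals
$(0,\pm1)$ on $\Gamma$, with signs following an orientation of the cycle, and
vanishes elsewhere.

Let $D(\zeta)$ be the determinant of $Q_{\xi(\zeta)}$ in a basis of $\K'$ whose
first vector is $g$. It vanishes on $Y$, so $D=D_YD_1$ for a polynomial $D_1$.
Write $\eta_\Gamma=(\eta_i)_{e_i\in\Gamma}$. Each of these variables multiplies
a form of rank one on $\K'$, so $D$ has degree at most one in each. The entries
of the first row and column are linear forms in $\eta_\Gamma$, and the corner
entry is $\sum_{e_i\in\Gamma}\eta_i$. Hence
\begin{equation}
\label{eq:lowest}
D=\Bigl(\sum_{e_i\in\Gamma}\eta_i\Bigr)D_0
+\text{terms of degree at least two in }\eta_\Gamma,
\end{equation}
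where $D_0$ is the complementary minor at $\eta_\Gamma=0$. An element of $\K'$
supported in $\Gamma$ is a multiple of $g$. Thus $D_0>0$ when the components of
$\xi$ outside $\Gamma$ are positive, and $D_0$ is a nonzero polynomial.

Restrict now to $\eta_\Gamma=0$. By \eqref{eq:independent} and
\eqref{eq:lowest}, we have $D_0=\partial_aD=D_Y\partial_aD_1$ there. So the
restriction of $D_Y$ is nonzero. The restriction of $D$ is zero, and hence so is
that of $D_1$. For every $e_i\in\Gamma$ it follows that
$D_0=\partial_iD=D_Y\partial_iD_1$ at $\eta_\Gamma=0$. Thus $D_1$ involves
$\eta_i$. Since $D$ has degree one in $\eta_i$, the factor $D_Y$ does not
involve it, and \eqref{eq:independent} gives $z_{e_i}\equiv0$.

The states $z(\zeta)$ vanish on $\E_\omega$. Applying what we have just proved
to the successive cycles in Proposition~\ref{prop:order}(i), we find that they
vanish on $U_j$. This contradicts the hypothesis.
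\end{proof}

\section{Arithmetic construction of the orbit closure}
\label{sec:construction}

For $w=(w_e)\in(\Z^2)^\E$ and $x$ in $\T^2$ or $\R^2$, write
$w\cdot x=(w_e\cdot x)_e$. If $\alpha$ is irrational, the orbit closure of the
metric $w\cdot(1,\alpha)$ is $w\cdot\T^2$.

\begin{definition}[Scar-breaking family]
\label{def:breaking}
The family $w$ is \emph{scar-breaking} if:
\begin{enumerate}[label=(S\arabic*)]
\item $X=\{x\in\T^2:w\cdot x\in\B\}$ is a finite set of torsion points;
\item for $x\in X$ and $y\in\R^2\setminus\{0\}$, no nonzero
$z\in\N_{w\cdot x}$ satisfies $Q_{w\cdot y}(z,\K_{w\cdot x})=0$.
\end{enumerate}
\end{definition}

We choose integer vectors $w_m,w_{m-1},\dots,w_1$ in this order. A statement
holds for \emph{general choices} if it is true whenever each $w_i$ avoids a
certain finite union of affine lines, determined by the vectors chosen before
it.

\begin{lemma}[Successive slicing]
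\label{lem:slicing}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $A\subset\T^m$ be semialgebraic of codimension at least $c$. For
general choices, the set $\{x\in\T^2:(w_1\cdot x,\dots,w_m\cdot x)\in A\}$ is
the union of finitely many torsion points and a semialgebraic set of dimension
at most $2-c$.
\item Let $\Sigma\subset\R^m\times\R^2$ be a semialgebraic cone of codimension
at least two. For general choices,
$(w_1\cdot y,\dots,w_m\cdot y,y)\notin\Sigma$ for all $y\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), start with the set $A\times\T^2$ of pairs $(\theta,x)$, which has
dimension at most $m+2-c$. Partition it into cells, and set aside those lying
over a single torsion point $x$. Let $W$ be a remaining cell. The vectors
$w\in\Z^2$ for which $\theta_m=w\cdot x$ holds identically on $W$ lie on one
affine line. Otherwise two independent differences of such vectors would
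annihilate $x$ on $W$, and by connectedness $x$ would be a constant torsion
point.

Choose $w_m$ outside these finitely many lines. The equation
$\theta_m=w_m\cdot x$ then cuts each remaining cell in a proper analytic subset,
which is semialgebraic and has smaller dimension. Forget $\theta_m$ and repeat.
After $m$ steps, finitely many torsion points have been set aside, and what
remains has dimension at most $2-c$.

For (ii), proceed in the same way with $\Sigma\cap\{y\neq0\}$, which has
dimension at most $m$. Nothing is set aside, since at any single point the
equation $\eta_m=w\cdot y$ confines $w$ to a line. The final set is a cone in
$\R^2\setminus\{0\}$ of dimension at most zero, so it is empty.
\end{proof}

\begin{theorem}[Density of scar-breaking families]
\label{thm:construction}
Assume BCC and that no two uncontrolled edges are parallel. Let $\alpha$ be
irrational and let $I_e\subset(0,\infty)$, $e\in\E$, be nonempty open intervals.
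There is a scar-breaking family $w$ with $w_e\cdot(1,\alpha)\in I_e$ for all
$e$.
\end{theorem}

\begin{proof}
Use the enumeration of Proposition~\ref{prop:order}, write $w_i=w_{e_i}$, and
put $\A_0=\B$. For $0\le j\le n$, the set
\[
X_j=\{x\in\T^2:(w_{j+1}\cdot x,\dots,w_n\cdot x)\in\A_j\}
\]
depends only on $w_{j+1},\dots,w_n$. We have $X_n=\varnothing$ and $X_0=X$.
Choose $w_n,\dots,w_1$ in this order, requiring of $w_i$ that:
\begin{enumerate}[label=(R\arabic*)]
\item $w_i\cdot(1,\alpha)\in I_{e_i}$;
\item $w_i$ avoids the lines given by Lemma~\ref{lem:slicing}(i) for each $\A_j$
with $0\le j<i$;
\item $w_i\cdot x=0$ for every torsion point $x\in X_i\cup\dots\cup X_n$;
\item for each $j>i$ and each torsion point $x\in X_{j-1}\setminus X_j$, the
vector $w_i$ avoids the lines given by Lemma~\ref{lem:slicing}(ii) for the cone
$\Sigma_{j,x}$ that Proposition~\ref{prop:breaking} attaches to
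$w_j,\dots,w_n$ and to the phase
\[
\theta^{j,x}=(0,\dots,0,w_j\cdot x,\dots,w_n\cdot x).
\]
\end{enumerate}

We first check that this is possible. When $w_i$ is to be chosen, the sets
$X_i,\dots,X_n$ are already determined. They are finite, by (R2) for the earlier
choices, Proposition~\ref{prop:order}(ii) and Lemma~\ref{lem:slicing}(i). In
(R4), the condition $x\notin X_j$ implies that no nonzero state at
$\theta^{j,x}$ vanishes on $U_j$. Together with (R1), this allows us to apply
Proposition~\ref{prop:breaking}, so $\Sigma_{j,x}$ has codimension at least two.
Thus (R2) and (R4) exclude finitely many lines, while (R3) holds on $N\Z^2$ for
some $N\ge1$. The image of $N\Z^2$ under $w\mapsto w\cdot(1,\alpha)$ is dense in
$\R$. The integer points of a line are mapped into an arithmetic progression.
Hence (R1) can be met as well.

We now verify Definition~\ref{def:breaking}. Condition (S1) follows from (R2)
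for $j=0$, Lemma~\ref{lem:B} and Lemma~\ref{lem:slicing}(i).

For (S2), let $x\in X_0$, and let $j-1$ be the largest index with
$x\in X_{j-1}$. Then $j\le n$ and $x\notin X_j$. Since $U_1=\E_\omega$, we have
$X_0\subset X_1$, so $j\ge2$. The point $x$ is torsion, and (R3) gives
$w_i\cdot x=0$ for all $i<j$. Therefore $w\cdot x=\theta^{j,x}$. By (R4) for
$w_{j-1},\dots,w_1$,
\[
(w_1\cdot y,\dots,w_{j-1}\cdot y,y)\notin\Sigma_{j,x}
\qquad\text{for all }y\ne0.
\]
This is (S2) at $x$.
\end{proof}

\section{Observability and the block control condition}
\label{sec:control}

\subsection{Sufficiency}

The next proposition holds for any $(\G,\omega)$.

\begin{proposition}[Control on a scar-breaking torus]
\label{prop:sufficient}
Let $w$ be scar-breaking, let $\alpha$ be irrational, and assume that
$\ell=w\cdot(1,\alpha)$ is positive. Then conclusions (i) and (ii) of
Theorem~\ref{thm:dense} hold for $\ell$.
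\end{proposition}

\begin{proof}
Let $\rho(x)=\operatorname{dist}(x,X)$, with $\rho=1$ if $X$ is empty. We claim
that
\begin{equation}
\label{eq:torus}
|z|\le C\Bigl(\frac{|M(w\cdot x)z|}{\rho(x)}+|z|_\omega\Bigr)
\qquad\text{for all }x\in\T^2\setminus X,\ z\in(\R^2)^\E.
\end{equation}
Otherwise there are $x_m\to x$ and unit vectors $z_m\to z$ with
$|M(w\cdot x_m)z_m|=o(\rho(x_m))$ and $|z_m|_\omega\to0$. Then
$z\in\N_{w\cdot x}$, so $x\in X$. As $X$ is finite, for large $m$ we have
$x_m=x+y_m$ with $|y_m|=\rho(x_m)\to0$. We may assume that $y_m/|y_m|$ tends to
a unit vector $y$. Apply Lemma~\ref{lem:variation} with $\xi=w\cdot y_m$, divide
by $|y_m|$, and let $m\to\infty$. We obtain
$Q_{w\cdot y}(z,\K_{w\cdot x})=0$, contrary to (S2).

For $k>0$, the point $x_k=(k,k\alpha)\in\T^2$ is not torsion, so $x_k\notin X$.
Also $w\cdot x_k=k\ell$. By \eqref{eq:torus}, every state at $k\ell$ satisfies
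$|z|\le C|z|_\omega$. Conclusion (i) follows from \eqref{eq:norms}, since
eigenfunctions with eigenvalue zero are constant.

Suppose that $\alpha$ is badly approximable, and choose $N\ge1$ with $Nx=0$ for
all $x\in X$. If $k\ge1$ and $\rho(x_k)<1$, there are integers $p,q$ with
\[
|k-2\pi q/N|\le\rho(x_k),\qquad |k\alpha-2\pi p/N|\le\rho(x_k).
\]
Then $1\le q\le Ck$ and $c/q\le|q\alpha-p|\le C\rho(x_k)$. Thus
$\rho(x_k)\ge c'/k$ for all $k\ge1$, and \eqref{eq:torus} gives
\eqref{eq:test}. Conclusion (ii) follows from Proposition~\ref{prop:test}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Choose a product of intervals inside the given open set. Apply
Theorem~\ref{thm:construction} and then Proposition~\ref{prop:sufficient}.
Definition~\ref{def:breaking} involves $\omega$ only through $\E_\omega$.
\end{proof}

\subsection{Necessity}

\begin{proposition}[Two obstructions]
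\label{prop:necessary}
Let $\alpha\in\R$, and let $\ell\in(\Z+\alpha\Z)^\E$ be a metric for which
\eqref{eq:control} is exactly controllable in some time.
\begin{enumerate}[label=(\roman*)]
\item If some cycle is uncontrolled, then $\alpha$ is badly approximable.
\item If $\G$ has at most one Dirichlet vertex, then $\omega$ meets every block
other than a bridge.
\end{enumerate}
\end{proposition}

\begin{proof}
For an integer $q\ge1$, we have $2\pi q\ell\equiv\xi$ modulo $2\pi$, with
$|\xi|\le C\operatorname{dist}(q\alpha,\Z)$.

An uncontrolled simple cycle carries a state $g\in\N_0$ equal to $(0,\pm1)$ on
its edges. Since $|M(\xi)g|\le C|\xi|$, estimate \eqref{eq:test} at $k=2\pi q$
gives $1\le Cq\operatorname{dist}(q\alpha,\Z)$. This proves (i).

For (ii), suppose that a block containing a cycle does not meet $\omega$. Let
$\mathcal F\ne0$ be the space of flows $f\in\R^\E$ supported in this block and
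having zero divergence at every vertex. By Dirichlet's theorem, there are
arbitrarily large $q$ for which $|\xi|\le C/q$. The form $\sum\ell_ef_e^2$ is
positive definite on $\mathcal F$. Diagonalizing $\sum\xi_ef_e^2$ with respect
to it gives a real $s=O(1/q)$ and a unit vector $f\in\mathcal F$ such that
\[
\sum_e\eta_ef_ef'_e=0\quad\text{for all }f'\in\mathcal F,
\qquad\text{where }\eta=\xi+s\ell=O(1/q).
\]
Every simple cycle lies in one block, so the oriented sum of $\eta_ef_e$ around
every cycle of $\G$ is zero. Hence
\[
\eta_ef_e=\phi(t(e))-\phi(o(e))
\]
for a function $\phi=O(1/q)$ on $\V$. We may take $\phi=0$ at the Dirichlet
vertex, if there is one. Put $a_e=(\phi(o(e)),f_e)$ and $b_e=(\phi(t(e)),f_e)$.
Then $(a,b)\in\mathcal L$ and $R(\eta_e)a_e=b_e+O(q^{-2})$. For $k=2\pi q+s$ we
have $k\ell\equiv\eta$, and therefore
\[
|a|\ge1,\qquad k|M(k\ell)a|=O(1/q),\qquad |a|_\omega=O(1/q).
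\]
This contradicts \eqref{eq:test}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
As there is at most one exterior vertex, the block condition in (iii) is BCC,
and failure of GGCC means that some cycle is uncontrolled. Theorem~\ref{thm:dense}
shows that (iii) implies (ii), and (ii) clearly implies (i). Assume (i).
Dilating the metric only rescales time, so we may clear denominators and suppose
that the lengths lie in $\Z+\alpha\Z$. Proposition~\ref{prop:necessary} then
gives (iii).
\end{proof}

\begin{remark}[Comparison with regular accessibility]
\label{rem:RAC}
If $w$ is scar-breaking and $x\in X$, then $\dim\K_{w\cdot x}\ge2$. Indeed, if
this space were spanned by $z$, the linear form $y\mapsto Q_{w\cdot y}(z,z)$
would vanish at some $y\ne0$, contrary to (S2). So the regular accessibility
condition of~\cite{Nguyen} fails for every uncontrolled cycle and exterior path.
Suppose that some cycle is uncontrolled. The positive metrics
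$w\cdot(1,\alpha)$ with $\alpha$ irrational all have the same orbit closure, and
all have uniformly observed eigenfunctions. Yet only those with badly
approximable $\alpha$ are controllable.
\end{remark}

\begin{remark}[Several exterior vertices]
\label{rem:star}
The restriction on exterior vertices in Theorem~\ref{thm:iff} cannot be dropped.
Consider a Dirichlet star with edges $e_0,\dots,e_m$, where $m\ge2$, oriented
away from the centre and controlled on $e_0$ only. BCC fails. Take pairwise
linearly independent $w_1,\dots,w_m$, and take $w_0$ in all the lattices
$\Z w_i+\Z w_j$ with $1\le i<j\le m$.

A phase lies in $\B$ exactly when two of $\theta_1,\dots,\theta_m$ lie in
$\pi\Z$. So (S1) holds, and $\theta_0\in\pi\Z$ at each point of $X$. The states
there are $z_i=(0,f_i)$, where $\sum f_i=0$ and $f$ is supported on
$I=\{i:\theta_i\in\pi\Z\}$. The equation $Q_{w\cdot y}(z,\K_\theta)=0$ says that
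$(w_i\cdot y)f_i$ is constant on $I$. If $f_0=0$ and $f\ne0$, this constant is
zero and two of the $f_i$ are nonzero, so $y=0$. Thus $w$ is scar-breaking. For
example, the Dirichlet star with lengths $1+\sqrt2$, $1$ and $\sqrt2$ is exactly
controllable in every time from any interval of its longest edge.
\end{remark}

\section{Discussion and scope}
\label{sec:discussion}

On simple graphs of minimum degree at least three, two different topological
conditions govern Schr\"odinger control. Almost every metric is controllable
exactly when $\omega$ meets every cycle~\cite{ADJL,Nguyen}. A dense set of
metrics with lengths in a given real quadratic field is controllable exactly
when $\omega$ meets every block containing a cycle. The first condition is
decided at regular phases of the secular set, and the second at singular ones.

Several questions remain open. Necessity of the block condition is proved only
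when the lengths span a rational vector space of dimension at most two, and we
do not classify all controllable metrics. The absence of uncontrolled parallel
edges is used in Lemma~\ref{lem:B} and Proposition~\ref{prop:order}; we do not
know whether Theorem~\ref{thm:dense} holds without it. The metrics we construct
depend on the controlled edges, and we give no bound on the size of the integer
vectors $w_e$ or on the cost of control. Finally, all results concern the free
equation.

\end{document}
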